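# Collapse of stochastic moment dynamics on the torus: an obstruction to non-explosion and ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic moment dynamics of Germain and Monmarché perturbs a Wasserstein gradient descent by a common noise that drives finitely many moments along a chosen diffusion. One may hope that a confining diffusion, helped by the idiosyncratic noise, gives a global and ergodic process. We show that on the torus this fails for large classes of observables. On the circle, take any observables satisfying a mild Morse condition, any locally Lipschitz elliptic moment diffusion and any temperature. From an open set of initial laws, with probability close to one, the Gram matrix of the process degenerates in finite time while the moments hardly move. The lifetime is of the exact order of the squared initial Gram determinant, uniformly in the number of particles. The same holds in every dimension for the Fourier modes of order at most $n$, provided the domain of the moment diffusion is connected and contains $0$. In this setting with $n\ge2$, and for generic families of at least two observables on the circle, the mean-field process at positive temperature collapses with positive probability from every initial law, in arbitrarily short time, and has no stationary solution.

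## 1 Introduction

### 1.1 Motivation

A noisy gradient descent helps in non-convex optimization only if it lives long enough to cross the energy barriers. For optimization over probability measures, Germain and Monmarché [6] proposed a finite-dimensional noise called the stochastic moment dynamics (SMD), since used in [15]. Given observables $f=(f_1,\dots,f_p)$, a particle solves

$$dX_t=\tilde b(X_t,\mu_t)\,dt+\tilde\sigma(X_t,\mu_t)\,dW_t+b_{\mu_t}(X_t)\,dt+\sigma_{\mu_t}(X_t)\,dW^0_t, \tag{1}$$

where $\mu_t$ is the law of $X_t$ given the common noise $W^0$. The coefficients $\tilde b,\tilde\sigma$ describe the descent, and $\tilde\sigma$ sets its temperature. With the Gram matrix $G(\mu)=\mu(\nabla f^T\nabla f)$, the other two are

$$\sigma_\mu=\nabla f\,G(\mu)^{-1}s(\mu(f)),\qquad b_\mu=\nabla f\,G(\mu)^{-1}\Big[a(\mu(f))-\tfrac12\mu(\sigma_\mu\sigma_\mu^T:\nabla^2f)\Big]. \tag{2}$$

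When $\tilde b=\tilde\sigma=0$, the moments $Z_t=\mu_t(f)$ solve $dZ_t=a(Z_t)dt+s(Z_t)dW_t^0$.

Well-posedness and propagation of chaos are obtained in [6] up to an explosion time. In the explosive examples given there, $Z_t$ reaches the boundary of the set of possible moments. A Lyapunov condition prevents explosion, under the extra hypothesis that $G(\mu)$ is invertible whenever $\mu(f)$ is admissible [6, Section 5.1]. Ergodicity is left open. It is known for some equations with additive or divergence-free common noise [4, 7], where no matrix has to be inverted.

We ask whether the extra hypothesis can be removed, and whether a good choice of $a,s$ makes the SMD ergodic. There is reason to expect so: singular measures are carried by the critical set of a single function, and the idiosyncratic noise spreads the mass instantly. For the observables treated here, both answers are negative.

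- Certain singular measures, which we call folds, attract the process in finite time, for all elliptic $a,s$ and all Lipschitz $\tilde b,\tilde\sigma$ (Theorem 3).
- On the circle, under a mild Morse condition, the moments of folds are dense, so no domain for $Z_t$ avoids them. For Fourier modes in any dimension, they accumulate at $0$ (Proposition 4).
- If moreover the noise is controllable, which is the purpose of adding it, and the temperature is positive, then there is no stationary solution (Theorem 6 and Corollary 7).

Blow-up of McKean–Vlasov equations has been proved through absorption at a boundary [12] and through growth of moments [8]. Neither mechanism is present here. A possible degeneracy of the Gram matrix is pointed out in [13] for a related process with deterministic moments. Our proof follows the average Lyapunov function method [2, 5], which reduces attraction to the sign of a growth rate in every limiting stationary regime. The main task is to find this sign, although the regimes are infinite-dimensional and not explicit.

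Our results do not concern the regularized process of [6, Section 5.2]. In dimension $d\ge2$ they cover the Fourier families, but not arbitrary observables.

### 1.2 Informal description of the collapse

Take $f=\cos$ on the circle, and a measure made of two narrow clusters around $0$ and $\pi$. The number $G$ is small, and the natural clock is $dr=dt/G^2$. In this clock $dX\approx f'(X)\,dL$, where $L$ is a Brownian motion with a bounded drift. The widths $y^\pm$ of the two clusters satisfy $dy^\pm\approx\mp y^\pm dL$, so Itô's formula gives

$$y^+_ry^-_r\approx y_0^+y_0^-\,e^{-r}.$$

Whatever one cluster gains, the other loses more. Temperature does not help: in one unit of the new clock it moves particles by an amount of order $G$, while the relevant width is $\sqrt G$.

This computation ignores the mass between the clusters. At positive temperature that mass is always present, and it may come to dominate $G$. We therefore use a weaker property that survives it. If $L$ does not drift upwards, the minima of $f$ retain their mass, and the moment cannot increase much. If $L$ does not drift downwards, the moment cannot decrease much. In a stationary regime one of the two must hold. The moment is then a martingale bounded on one side, so its quadratic variation is finite. This quadratic variation is the physical time.

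### 1.3 Overview of the work

Section 2 fixes the framework. The results are stated in Section 3 and proved in Section 4. Section 5 gives an example of almost sure explosion, and an example showing that controllability is needed. Two technical proofs are in the appendix.

### 1.4 General notations

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and write $x=(x_1,x')\in\mathbb T^d$. The set $\mathcal P$ of probability measures on $\mathbb T^d$ is compact for the Wasserstein distance $\mathcal W_2$. As in [6], $\nabla f$ is a $d\times p$ matrix. We set $\mathcal K=\{\mu(f):\mu\in\mathcal P\}$ and $F=\operatorname{span}(f_1,\dots,f_p)$, and $F_1\subset F$ is the subspace of functions of $x_1$ alone. A function on $\mathbb T$ is Morse if all its critical points are non-degenerate.

The *Fourier family of order* $n$ consists of $\cos(k\cdot x)$ and $\sin(k\cdot x)$ for $k\in\mathbb Z^d$ with Euclidean norm $0<|k|\le n$, keeping one $k$ in each pair $\pm k$.

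## 2 On the stochastic moment dynamics on the torus

The following assumption is in force throughout.

**Assumption 1.** The map $f:\mathbb T^d\to\mathbb R^p$ is smooth, and $1,f_1,\dots,f_p$ are linearly independent. The coefficients $a,s$ are locally Lipschitz on a non-empty open set $\mathcal Z$ of $\mathbb R^p$ contained in $\mathcal K$, and $s(z)$ is invertible for all $z\in\mathcal Z$. The coefficients $\tilde b,\tilde\sigma$ are Lipschitz on $\mathbb T^d\times\mathcal P$.

After lifting to $\mathbb R^d$, this falls under case (A.2) of [6], with singularity set $\mathcal Z^c$. It includes the granular media equation with smooth periodic potentials, at zero or positive temperature. The drift $a$ may be arbitrarily confining near $\partial\mathcal Z$. The state space is the open set

$$\Lambda=\{\mu\in\mathcal P:\ \mu(f)\in\mathcal Z,\ \det G(\mu)>0\}.$$

If $b,\sigma$ are multiplied by a Lipschitz function of $\mu$ with compact support in $\Lambda$, all coefficients become bounded and Lipschitz. This *truncated equation* has a unique strong solution, which depends continuously on the initial law [3, Chapter 2]. Hence (1) defines a strong Markov process $\mu_t$ up to the explosion time $\tau$, the supremum of the exit times from compact subsets of $\Lambda$.

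We treat the particle system at the same time, using a parameter $N\in\mathbb N^*\cup\{\infty\}$.

- If $N<\infty$, there are $N$ particles solving (1) with independent noises $W^i$. Then $\mu_t$ is their empirical measure, also at time $0$, and $\langle\cdot\rangle$ is the average over particles.
- If $N=\infty$, we work on the product space $\Omega^0\times\Omega^1$ of [6], where $\Omega^0$ carries $W^0$, and $\langle\cdot\rangle$ is the expectation over $\Omega^1$.

In both cases $\mu_t(\varphi)=\langle\varphi(X_t)\rangle$, and we write $\|V\|=\langle|V|^2\rangle^{1/2}$. By Itô's formula,

$$dZ_t=\Big[a(Z_t)+\mu_t\big(\nabla f^T\tilde b+\tfrac12\tilde\sigma\tilde\sigma^T:\nabla^2f\big)\Big]dt+s(Z_t)\,dW^0_t+\frac1N\sum_{i=1}^N\nabla f(X^i_t)^T\tilde\sigma\,dW^i_t, \tag{3}$$

where the last term is absent if $N=\infty$.

**Definition 1.** The process *collapses* if $\tau<\infty$ and $\mu_t$ converges, as $t\uparrow\tau$, to a measure $\mu_\tau$ with $\mu_\tau(f)\in\mathcal Z$ and $\det G(\mu_\tau)=0$.

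## 3 Collapse of the stochastic moment dynamics

**Definition 2.** A measure $\mu_*\in\mathcal P$ is a *fold* if:

1. the functions $\varphi\in F$ with $\nabla\varphi=0$ $\mu_*$-a.e. form a line $\mathbb Rg$, where $g\in F_1$ is a Morse function of $x_1$;
2. every $\varphi\in F$ with $\nabla_{x'}\varphi=0$ $\mu_*$-a.e. belongs to $F_1$;
3. the bilinear form $(\varphi,\psi)\mapsto\mu_*(\varphi'\psi'/g'')$ on $F_1$ has kernel $\mathbb Rg$.

For $d=1$ the second condition is void, and a fold has finite support.

**Theorem 3.** *Let $\mu_*$ be a fold with $\mu_*(f)\in\mathcal Z$, and let $\delta>0$. There are a neighborhood $\mathcal U$ of $\mu_*$ and $K\ge1$ such that, for all $N\le\infty$ and $\mu_0\in\mathcal U\cap\Lambda$, with probability at least $1-\delta$ the process collapses and*

$$\sup_{t\le\tau}\mathcal W_2(\mu_t,\mu_*)\le\delta,\qquad K^{-1}\le\frac{\tau}{(\det G(\mu_0))^2}\le K.$$

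The set $\mathcal U\cap\Lambda$ is open and contains smooth positive densities. The proof has four steps.

1. We change time so that $\log\det G$ has bounded coefficients.
2. We prove the one-sided bounds described in Section 1.2.
3. We deduce, by a stationarity argument, that $\log\det G$ decreases on average.
4. We iterate this estimate and return to the physical time.

For $d=1$, we say that $f$ satisfies **(M)** if every non-zero element of $F$ has finitely many critical points, and at least one element is Morse. The first requirement is automatic when $f$ is real-analytic.

**Proposition 4.** *If $d=1$ and $f$ satisfies (M), the moments of folds are dense in $\mathcal K$. If $d\geq 2$ and $f$ is the Fourier family of order $n\ge1$, their closure contains the moments of every product measure on $\mathbb T\times\mathbb T^{d-1}$, and in particular $0$.*

Thus, on the circle under (M), no choice of $\mathcal Z,a,s,\tilde b,\tilde\sigma$ in Assumption 1 makes the SMD non-explosive from all initial laws. The hypothesis on $G$ in [6, Section 5.1] cannot be dropped, nor replaced by any condition on these coefficients.

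To reach a fold from a distant initial law we need controllability. For a bounded measurable $w:[0,1]\to\mathbb R^p$, let $\phi^w_t$ be the flow of $\dot x=\nabla f(x)w_t$.

**Assumption 2.** The matrix $G(\nu)$ is invertible for every absolutely continuous $\nu$. For every polygonal path $(\nu^\theta)_{\theta\in[0,1]}$ in the convex set $\mathcal P$ with $\nu^0$ absolutely continuous, and every $\rho>0$, there is a $w$ such that $(\phi_t^w)_\#\nu^0$ stays within distance $\rho$ of the range of the path and ends within distance $\rho$ of $\nu^1$.

**Proposition 5.** *Assumption 2 holds for the Fourier family of order $n\ge2$, in every dimension. For $d=1$ and $p\ge2$, Assumption 2 and (M) hold for a residual set of $f\in\mathcal C^\infty(\mathbb T,\mathbb R^p)$.*

**Theorem 6.** *Suppose that Assumption 2 holds. Let $\mu_0\in\Lambda$ be absolutely continuous, let $t_0>0$, and let $\mathcal Z'\subset\mathcal Z$ be a connected open set containing $\mu_0(f)$ and the moments of a fold. There are $c>0$ and a neighborhood of $\mu_0$ such that, for all $N\le\infty$ and all initial states in this neighborhood,*

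$$\mathbb P\big(\text{the process collapses},\ \tau\le t_0,\ Z_t\in\mathcal Z'\text{ for all }t\le\tau\big)\ge c.$$

*If $N=\infty$ and $\tilde\sigma$ is everywhere invertible, $\mu_0$ need not be absolutely continuous.*

On the circle under (M), $\mathcal Z'$ may be an arbitrarily small ball around $\mu_0(f)$.

**Corollary 7.** *Let $N=\infty$ and let $\tilde\sigma$ be everywhere invertible. Suppose that Assumption 2 holds, and that every connected component of $\mathcal Z$ contains the moments of a fold. Then for every compact $\mathcal C\subset\Lambda$, the set $\{t<\tau:\mu_t\in\mathcal C\}$ is almost surely bounded, and its expected length is bounded uniformly in $\mu_0$. In particular, there is no stationary solution with values in $\Lambda$.*

*The conditions on $f$ and $\mathcal Z$ hold in the following cases:*

- *$d=1$, $\mathcal Z$ is arbitrary, and $f$ is either generic with $p\ge2$ or the Fourier family of order $n\ge2$;*
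- *$d\ge2$, $\mathcal Z$ is connected and contains $0$, and $f$ is the Fourier family of order $n\ge2$.*

*Proof.* By Theorem 6 and compactness, there is $c>0$ with $\mathbb P(\tau\le1)\ge c$ for all initial laws in $\mathcal C$. Let $t_1$ be the first visit to $\mathcal C$, and $t_{j+1}$ the first visit after $t_j+1$. The strong Markov property gives $\mathbb P(t_{j+1}<\tau)\le(1-c)^j$. So finitely many $t_j$ occur, and the expected time spent in $\mathcal C$ is at most $1/c$. A stationary law would then give mass zero to every compact subset of $\Lambda$, which is impossible. The listed cases follow from Propositions 4 and 5. ∎

## 4 Proofs of Section 3

### 4.1 Proof of Theorem 3

The coefficients (2) do not change when $f,a,s$ are replaced by $Rf$, $Ra(R^{-1}\cdot)$, $Rs(R^{-1}\cdot)$ for an invertible matrix $R$. So we may assume that $f=(\bar f,g)$, with $g$ as in Definition 2. The matrix $H(\mu)=\mu(\nabla\bar f^T\nabla\bar f)$ is invertible at $\mu_*$. (If $p=1$, all terms involving $\bar f$ are absent.)

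Fix an open ball $\mathcal U_0$ centered at $\mu_*$, on whose closure $H$ is invertible and $\mu(f)\in\mathcal Z$. Constants below do not depend on $N$ or on $\mu_0\in\mathcal U_0\cap\Lambda$. Set

$$\xi_\mu=\big(-H(\mu)^{-1}\mu(\nabla\bar f^T\nabla g),\,1\big),\quad v_\mu=\nabla(\xi_\mu\cdot f),\quad D=\mu(|v_\mu|^2),\quad \ell=|s(\mu(f))^T\xi_\mu|.$$

On $\mathcal U_0$, the map $\mu\mapsto\xi_\mu$ is Lipschitz and $\ell$ is bounded above and below. Also $\xi_{\mu_*}\cdot f=g$ and $D(\mu_*)=0$. Since $D$ is the Schur complement of $H$ in $G$,

$$\det G=D\det H,\qquad G^{-1}=\operatorname{diag}(H^{-1},0)+D^{-1}\xi_\mu\xi_\mu^T. \tag{4}$$

We use the clock $dr=\ell^2D^{-2}dt$, and the subscript $r$ refers to this clock. Let $T\le\infty$ be its value when the process leaves $\mathcal U_0$ or reaches time $\tau$, whichever comes first. We write $\mathsf R(\eta)$ for the differential of an Itô process whose drift and diffusion coefficients, in the clock $r$, are bounded by $C\eta$.

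**Lemma 8.** *There are a real Brownian motion $B$ and a bounded process $c$, common to all particles, such that on $[0,T)$, with $L_r=B_r+\int_0^rc$,*

$$dX_r=v_{\mu_r}(X_r)\,dL_r+\mathsf R(D_r),\qquad d\log D_r=\mathsf R(1). \tag{5}$$

*If $T<\infty$, then $\mu_T\in\Lambda\cap\partial\mathcal U_0$. If $T=\infty$, then $\tau=\int_0^\infty D_r^2\ell_r^{-2}dr$.*

*Proof.* By (4), $\sigma_\mu=D^{-1}v_\mu\xi_\mu^Ts+O(1)$, so $\mu(|\sigma_\mu|^2)=O(1/D)$. The vector $q_\mu$ in square brackets in (2) is therefore $O(1/D)$, and $b_\mu=D^{-1}(\xi_\mu\cdot q_\mu)v_\mu+O(1/D)$. The first equation follows, with $dB=D^{-1}\xi_\mu^Ts\,dW_t^0$ and $c=D\ell^{-2}\,\xi_\mu\cdot q_\mu$.

For smooth $\varphi$ we get $d\mu_r(\varphi)=\mu_r(\nabla\varphi\cdot v_{\mu_r})dL_r+\mathsf R(D_r)$. In particular the entries of $G$ have diffusion coefficients $O(\sqrt D)$. Now $D$ is a smooth function of $G$ wherever $H$ is invertible, with differential $\dot G\mapsto\xi_\mu^T\dot G\xi_\mu$. Itô's formula gives

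$$dD=\mu(\nabla|v_\mu|^2\cdot v_\mu)\,dL+\mathsf R(D)=\mathsf R(D),$$

which proves the second equation.

If $T<\infty$, the corresponding physical time is finite and $D$ stays away from $0$ on $[0,T)$. The process has then left $\mathcal U_0$ without exploding. The last claim holds because the clock is finite before $\tau$. ∎

From now on all processes are stopped at $T$. Since $\|v_{\mu_r}(X_r)\|^2=D_r$, Doob's inequality gives, for every stopping time $T'\le T$ of $(\mu_r)$,

$$\mathbb E\sup_{r\le T'}\|X_r-X_0\|\le C\Big(\mathbb E\int_0^{T'}D_r\,dr\Big)^{1/2}+C\,\mathbb E\int_0^{T'}\sqrt{D_r}\,dr. \tag{6}$$

By (5) and (6), when $\mu_0\to\mu_*$ we have $\mu_r\to\mu_*$ locally uniformly in $r$, and $T\to\infty$, both in probability. Define

$$\gamma_r=\log\frac{D_r}{D_0},\qquad M_r=\int_0^re^{\gamma}\,dB,\qquad\Gamma^\pm_r=\sup_{r'\le r}\,(\pm L_{r'}-\kappa r'),$$

where $\kappa$ is given by the next lemma. The martingale $M$ is, up to a small error, the rescaled moment in the degenerate direction.

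**Lemma 9.** *There are $\kappa,C_0>0$ such that, for each $r\ge0$ and each sign,*

$$\mathbb P\big(\pm M_r>C_0\exp(C_0\Gamma_r^\pm)\big)\longrightarrow0\qquad\text{as }\mu_0\to\mu_*,\text{ uniformly in }N.$$

The proof is in Section 6.1. It is essential that $C_0$ does not depend on $r$.

**Lemma 10.** *There are $S\in\mathbb N^*$ and a neighborhood $\mathcal U_1\subset\mathcal U_0$ of $\mu_*$ such that $\mathbb E\gamma_S\le-1$ for all $N\le\infty$ and $\mu_0\in\mathcal U_1\cap\Lambda$.*

*Proof.* Suppose not. For each $n$ we can then find $N_n$ and an initial state, as close to $\mu_*$ as we wish, with $\mathbb E\gamma_n>-1$. We take it so close that $\sup_{r\le n}\mathcal W_2(\mu_r,\mu_*)\to0$ in probability as $n\to\infty$.

On $\mathcal C(\mathbb R_+,\mathbb R^3)$ consider the continuous shift

$$\Theta(L,\gamma,M)=\big(L_{1+\cdot}-L_1,\ \gamma_{1+\cdot}-\gamma_1,\ e^{-\gamma_1}(M_{1+\cdot}-M_1)\big).$$

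Let $Q_n$ be the average over $0\le j<n$ of the laws of $\Theta^j(L,\gamma,M)$ for the $n$-th process. By the Markov property, $Q_n$ is the law of $(L,\gamma,M)$ started from a random state that tends to $\mu_*$ in probability. By (5), $(Q_n)$ is tight, and all moments of the triple on bounded time intervals are bounded uniformly in $n$. A limit point $Q$ has three properties.

- It is $\Theta$-invariant, and $\mathbb E_Q\gamma_1\ge0$ because $\mathbb E_{Q_n}\gamma_1>-1/n$.
- Under $Q$, $M$ is a martingale with quadratic variation $\int_0^\cdot e^{2\gamma}$, since $T\to\infty$ in probability.
- $Q$-a.s., $\pm M_r\le C_0\exp(C_0\Gamma_r^\pm)$ for all $r$. Indeed the events in Lemma 9 are open, and the paths are continuous.

By Birkhoff's theorem, $L_r/r$ has $Q$-a.s. a limit, possibly random. Where this limit is non-positive, $\Gamma^+_\infty<\infty$ and $M$ is bounded above. Where it is non-negative, $M$ is bounded below. A continuous martingale has finite total quadratic variation on the event where it is bounded on one side. Hence

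$$I=\int_0^\infty e^{2\gamma_r}dr<\infty\qquad Q\text{-a.s.}$$

We finish with a classical argument on stationary sums (compare [9]). Since $I=\int_0^1e^{2\gamma}+e^{2\gamma_1}I\circ\Theta$,

$$2\gamma_1<\Delta:=\log I-\log I\circ\Theta.$$

Truncate both logarithms at $\pm k$. Their difference then has mean zero by invariance, and is at least $-2|\gamma_1|$. Fatou's lemma gives $\mathbb E_Q\Delta\le0$. So $\mathbb E_Q\gamma_1<0$, a contradiction. ∎

*End of the proof of Theorem 3.* By (5), $\gamma_S$ has uniformly bounded exponential moments. Lemma 10 thus gives $\beta\in(0,\frac12]$ such that, on $\mathcal U_1\cap\Lambda$,

$$\mathbb Ee^{\beta\gamma_S}\le1-\beta+C\beta^2\le1-\beta/2.$$

Let $T'$ be the exit time from a ball around $\mu_*$ of radius $\rho\le\delta$ contained in $\mathcal U_1$. By the Markov property, $\mathbb E[D_{jS}^\beta;\,T'>jS]\le(1-\beta/2)^jD_0^\beta$. Using (5) within each time interval,

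$$\mathbb E\,\Sigma\le CD_0^\beta,\qquad\text{where }\ \Sigma=\sum_{j\ge0}\mathbf 1_{\{T'>jS\}}\sup_{jS\le r\le(j+1)S}D_r^\beta.$$

As $D$ is bounded, the right side of (6) is at most $CD_0^{\beta/2}$. If $\mathcal W_2(\mu_0,\mu_*)\le\rho/2$, this gives $\mathbb P(T'<\infty)\le CD_0^{\beta/2}/\rho$, which tends to $0$ as $\mu_0\to\mu_*$.

The integrals in (6) are finite, so $X_{r\wedge T'}$ converges as $r\to\infty$. On $\{T'=\infty\}$ it follows that $\mu_r$ converges, that $D_r\to0$, and that

$$C^{-1}D_0^2\inf_{r\le1}e^{2\gamma_r}\le\tau\le C\,\Sigma^{2/\beta}.$$

So the process collapses on this event. The bounds on $\tau$ follow from Markov's inequality and (4). ∎

### 4.2 Proof of Proposition 4

Let first $d=1$. We use the following fact: *if a subspace $F'\subset F$ contains a Morse function, then almost every element of $F'$ is Morse.* Indeed, the critical points common to all of $F'$ are finite in number, and each is non-degenerate outside a hyperplane of $F'$. Away from these points, $(\varphi,x)\mapsto\varphi'(x)$ is a submersion, and parametric transversality applies.

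Let $\mathcal Z'\subset\mathcal K$ be a non-empty open set of $\mathbb R^p$. Call $g\in F$ *suitable* if it is Morse and the convex hull of $f(\operatorname{Crit}g)$ meets $\mathcal Z'$.

*Step 1: a suitable function exists.* We use the classical fact that every point of a convex body lies on an affine diameter [16], and recall the argument. Fix $z\in\mathcal Z'$, and let $t>0$ be maximal such that $z-t(\mathcal K-z)\subset\mathcal K$. There is $y'\in\mathcal K$ with $y=z-t(y'-z)\in\partial\mathcal K$. If $\xi$ is an outer normal at $y$, then $y$ maximizes and $y'$ minimizes the linear form $\xi$ on $\mathcal K$. So $z=(y+ty')/(1+t)$ is a convex combination of values of $f$ at global extrema of $\xi\cdot f$.

By (M) these extrema are isolated, so each nearby function has a critical point close to each of them. A Morse function close enough to $\xi\cdot f$ is therefore suitable.

*Step 2: reduction to a one-dimensional kernel.* Let $F_g=\{\varphi\in F:\varphi'=0\text{ on }\operatorname{Crit}g\}$, and choose a suitable $g$ for which $\dim F_g$ is minimal. Suppose that $\varphi\in F_g\setminus\mathbb Rg$. The ratio $\varphi'/g'$ extends to a smooth non-constant function. Its derivative is thus non-zero at some $y\notin\operatorname{Crit}g$, and $\varphi-(\varphi'/g')(y)\,g$ has a non-degenerate critical point at $y$.

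A nearby Morse function $\hat g\in F_g$ then satisfies $\operatorname{Crit}\hat g\supsetneq\operatorname{Crit}g$. It is suitable, $F_{\hat g}\subset F_g$, and $g\notin F_{\hat g}$. This contradicts minimality, so $F_g=\mathbb Rg$.

*Step 3: choice of the weights.* Let $c_1,\dots,c_k$ be the critical points of $g$, and let $\mu_*=\sum\pi_i\delta_{c_i}$ with all $\pi_i>0$. Condition 1 of Definition 2 holds, and $\mu_*(f)\in\mathcal Z'$ for a non-empty open set of weights. On $F/\mathbb Rg$, the determinant of the form in condition 3 is a homogeneous polynomial in the variables $\pi_i/g''(c_i)$. This polynomial is positive when all variables equal $1$, so it is not identically zero. Condition 3 thus holds for a dense set of weights.

*Fourier families.* Let $\nu_*$ be a fold for the Fourier family of order $n$ on $\mathbb T$. Its Gram matrix has rank $2n-1$, so it has at least $2n-1$ atoms. Let $\mu_*=\nu_*\otimes\nu'$, where $\nu'$ has full support in $\mathbb T^{d-1}$.

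Suppose that $\varphi=\sum_{k'}\varphi_{k'}(x_1)e^{ik'\cdot x'}\in F$ satisfies $\nabla_{x'}\varphi=0$ $\mu_*$-a.e. For $k'\ne0$, the trigonometric polynomial $\varphi_{k'}$ has degree at most $n-1$ and vanishes at the atoms of $\nu_*$, so it is zero. This is condition 2, and conditions 1 and 3 reduce to those for $\nu_*$. The first part of the proof lets us approximate the moments of any product measure in this way. ∎

### 4.3 Proof of Theorem 6

Let $\mu_*$ be a fold with moments in $\mathcal Z'$. By Theorem 3, it has an open neighborhood $\mathcal U$ such that, from $\mathcal U\cap\Lambda$, the process collapses within time $t_0/2$ with moments in $\mathcal Z'$, with probability at least $1/2$.

*Absolutely continuous initial laws.* Lifting the vertices of a polygonal line in $\mathcal Z'$ gives a polygonal path from $\mu_0$ to $\mu_*$ with moments in $\mathcal Z'$. Assumption 2 then gives a control $w$ such that the curve $(\phi_t^w)_\#\mu_0$ stays in $\Lambda'=\{\mu\in\Lambda:\mu(f)\in\mathcal Z'\}$ and ends in $\mathcal U$. Let $\tau'$ be the exit time from an open neighborhood of this curve with compact closure in $\Lambda'$.

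For $t_1\le\min(1,t_0/2)$, let $\mathbb Q$ be the Girsanov transform under which $W^0$ has the bounded drift

$$t_1^{-1}s(Z_t)^{-1}G(\mu_t)\,w_{t/t_1}\,\mathbf 1_{\{t<t_1\wedge\tau'\}}.$$

For $N=\infty$ this only changes the measure on $\Omega^0$. Under $\mathbb Q$, equation (1) gains the drift $t_1^{-1}\nabla f(X_t)w_{t/t_1}$, and its other coefficients are bounded until $\tau'$. Gronwall's lemma gives

$$\mathbb E_{\mathbb Q}\Big\langle\sup_{t\le t_1\wedge\tau'}|X_t-\phi^w_{t/t_1}(X_0)|^2\Big\rangle\le Ct_1,$$

with $C$ independent of $t_1$ and $N$.

Fix $t_1$ small. For all initial states close to $\mu_0$, the event $\{\tau'>t_1,\ \mu_{t_1}\in\mathcal U\}$ has $\mathbb Q$-probability at least $1/2$. The density $d\mathbb Q/d\mathbb P$ is bounded in $L^2(\mathbb P)$, uniformly in $N$ and the initial state. By the Cauchy–Schwarz inequality, the $\mathbb P$-probability of the event is bounded below. The Markov property concludes.

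*General initial laws.* Let $N=\infty$ and let $\tilde\sigma$ be invertible. Take an open ball $\mathcal B$ around $\mu_0$ with closure in $\Lambda'$, and a truncated equation that agrees with (1) on $\mathcal B$.

The $dW^0$ term of this equation generates a stochastic flow $\psi_t$ of smooth diffeomorphisms, defined on $\Omega^0$. By the Itô–Wentzell formula [11], $\psi_t^{-1}(X_t)$ has no $dW^0$ term. For almost every fixed $\omega^0$ it is therefore an Itô process on $\Omega^1$ with bounded coefficients and a uniformly elliptic diffusion matrix for $t\le1$. Krylov's estimate [10, Chapter 2] says that the space-time occupation measure of such a process is absolutely continuous. Hence, for almost every $t\le 1$, $\mu_t$ is almost surely absolutely continuous.

Choose such a time $t_2\le t_0/2$, so small that the process stays in $\mathcal B$ until $t_2$ with positive probability. The first part, applied with $t_0/2$, attaches an open neighborhood to each absolutely continuous measure in $\mathcal B$. Countably many of these neighborhoods cover all those measures. So for one of them, say $\mathcal U'$, the event of staying in $\mathcal B$ until $t_2$ and ending in $\mathcal U'$ has positive probability. This is an open set of paths, so its probability is lower semicontinuous in the initial law. The Markov property concludes again. ∎

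## 5 Two examples

In both examples $d=1$, $p=2$ and $N=\infty$.

### 5.1 Almost sure explosion with confined moments

Let $z_0=(\frac12,0)$ and $h(z)=\frac1{16}-|z-z_0|^2$. Take

$$\mathcal Z=\{h>0\},\qquad a(z)=-\frac{z-z_0}{h(z)^2},\qquad s=I_2,$$

and let $\tilde\sigma$ vanish nowhere. Let $f$ belong to the residual set of Proposition 5 and be close enough to $(\cos,\sin)$ in $\mathcal C^2$. *Then for every $\mu_0\in\Lambda$, almost surely, $\tau<\infty$ and $Z$ stays in a compact subset of $\mathcal Z$.*

For $f=(\cos,\sin)$, the singular measures are $\pi_1\delta_x+\pi_2\delta_{x+\pi}$. Their moments have norm $|\pi_1-\pi_2|$, and condition 3 of Definition 2 reads $\pi_1\ne\pi_2$. By compactness, for $f$ close to $(\cos,\sin)$, every singular measure with moments in $\mathcal Z$ is a fold. Theorems 3 and 6 together allow us to repeat the proof of Corollary 7 with $\mathcal C=\{\mu:h(\mu(f))\ge\eta\}$, for any $\eta>0$. Thus $V_t=1/h(Z_t)\to\infty$ on $\{\tau=\infty\}$.

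By (3), the drift of $V$ is at most $-2|Z-z_0|^2h^{-4}+Ch^{-3}\le C'-V$. So $V$ is almost surely bounded on $[0,t\wedge\tau)$ for each $t$, and $\mathbb E\int_0^{t\wedge\tau}V\le V_0+C't$. Dividing by $t$ and using Fatou's lemma gives $\mathbb P(\tau=\infty)=0$.

### 5.2 The condition $n\ge2$ is needed

Let $f=(\cos,\sin)$ and $\tilde b=\tilde\sigma=0$, and let $\mathcal Z$ be the open unit disc. Denote by $P_z$ the Poisson kernel with moments $z$. Take $a(z)=-z/2$ and $s(z)=G(P_z)$.

The equation $dX=f'(X)\cdot dW^0$ is the same in the Itô and Stratonovich senses, since $|f'|=1$. Its flow consists of Möbius maps, which preserve the family of Poisson kernels (see [14]). At a Poisson kernel, (2) gives $\sigma_\mu=(f')^T$ and $b_\mu=0$. So this flow solves the SMD started from any $P_z$, and $\tau=\infty$.

Theorem 6 therefore fails for the Fourier family of order $1$, although Theorem 3 applies to it.

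## 6 Appendix

### 6.1 Proof of Lemma 9

Let $\varepsilon=D(\mu_0)$, and let $\bar F$ be the span of the components of $\bar f$. We approximate $X$ by a one-dimensional flow plus a finite-dimensional correction.

*1) Linear algebra at the fold.* Let $\lambda$ be the multiplication by $\nabla^2g=g''e_1e_1^T$ on $L^2(\mu_*;\mathbb R^d)$, whose scalar product we write $(\cdot,\cdot)$. This operator is symmetric with finite spectrum. So the smallest $\lambda$-invariant subspace $\mathcal E$ containing $\nabla F$ is finite-dimensional. Its elements are continuous on $\operatorname{supp}\mu_*$.

Let $E$ be the orthogonal complement of $\nabla F$ in $\mathcal E$, let $\Pi$ be the orthogonal projection onto $E$, and let $A=\Pi\lambda|_E$.

Suppose that $Ay=0$. Then $\lambda y=\nabla\varphi$ for some $\varphi\in F$. Condition 2 gives $\varphi\in F_1$, so the first component of $y$ is $\varphi'/g''$. Since $y\perp\nabla F_1$, condition 3 gives $\varphi\in\mathbb Rg$, that is, $\lambda y=0$. Taking orthogonal complements,

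$$\Pi\lambda\mathcal E\subset\operatorname{range}A. \tag{7}$$

Below, $A^{-1}$ is the inverse of $A$ on its range.

Let $X_*$ be a point of $\operatorname{supp}\mu_*$ nearest to $X_0$, so that $\|X_0-X_*\|\le\mathcal W_2(\mu_0,\mu_*)$. For a vector $V$ attached to each particle, define $[V]\in\mathcal E$ by $([V],y)=\langle V\cdot y(X_*)\rangle$ for all $y\in\mathcal E$. Then, as $\mu_0\to\mu_*$,

$$|[V]|\le C\langle|V|\rangle,\qquad[\nabla^2g(X_*)V]=\lambda[V],\qquad[y(X_*)]=y+o(|y|).$$

If $V$ is parallel to $e_1$, the second identity shows that $[V]\in\lambda\mathcal E$.

*2) The comparison process.* By condition 2, the form $\mu_0(|\nabla_{x'}\varphi|^2)$ is uniformly positive definite on $F/F_1$ for $\mu_0$ near $\mu_*$. Its value at $\xi_{\mu_0}\cdot f$ is at most $\varepsilon$. So there is $g_0=\xi^0\cdot f\in F_1\cap(g+\bar F)$ with $|\xi^0-\xi_{\mu_0}|\le C\sqrt\varepsilon$. In particular $g_0\to g$ and $\|\nabla g_0(X_0)\|\le C\sqrt\varepsilon$.

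Let $\zeta_0\in\lambda\mathcal E$ solve $\lambda\zeta_0=[\nabla g_0(X_0)]$, and let $m_0=\Pi\lambda\zeta_0$. Using (7), set

$$m_r=e^{AL_r-A^2r/2}m_0,\qquad\zeta_r=\zeta_0+A^{-1}(m_r-m_0).$$

Then $d\zeta=m\,dL$ and $\Pi\lambda\zeta_r=m_r$. Define also

$$Y_0=X_0-\zeta_0(X_*),\qquad dY=\nabla g_0(Y)\,dL,\qquad\bar X=Y+\zeta(X_*).$$

Thus $\bar X_0=X_0$ and $d\bar X=\bar V\,dL$, where $\bar V=\nabla g_0(Y)+m(X_*)$. By construction,

$$\|\nabla g_0(Y_0)\|^2+|\zeta_0|^2+|m_0|^2\le C\varepsilon. \tag{8}$$

Only the first coordinate of $Y$ moves, and $\nabla g_0(Y_r)=J_r\nabla g_0(Y_0)$, where $J_0=1$ and

$$dJ=J\big(g_0''(Y)\,dL+\tfrac12(g_0'g_0''')(Y)\,dr\big). \tag{9}$$

Fix a horizon $r_1$. Stop all processes at $T$, or when $|L|+(D+\|\nabla g_0(Y)\|^2)/\varepsilon$ reaches a level $K$. By (5), (8) and (9), the probability of stopping before $r_1$ is arbitrarily small if $K$ is large and $\mu_0$ is close to $\mu_*$. So it suffices to work with a fixed $K$.

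In steps 3 and 4, constants may depend on $K$ and $r_1$. We write $V=o(\eta)$ if $\eta^{-2}\sup_{r\le r_1}\mathbb E\|V_r\|^2\to0$ as $\mu_0\to\mu_*$, uniformly in $N$. Surely $|m|+|\zeta|+\|\bar V\|\le C\sqrt\varepsilon$. Moreover $\mathbb E\|X_r-X_0\|^2+\mathbb E\|Y_r-X_0\|^2\le C\varepsilon$, so both $X$ and $Y$ are $X_*+o(1)$.

*3) The approximation.* Taylor's formula gives

$$\nabla g_0(\bar X)=\nabla g_0(Y)+(\lambda\zeta)(X_*)+o(\sqrt\varepsilon). \tag{10}$$

At $r=0$, the choice of $\zeta_0$ yields $[\nabla g_0(Y_0)]=o(\sqrt\varepsilon)$. In (9) we have $g_0''(Y)=g''(X_*)+o(1)$ and $g_0'(Y)=o(1)$. By Gronwall's lemma, $J_r=\exp(g''(X_*)L_r-g''(X_*)^2r/2)+o(1)$. The Cauchy–Schwarz inequality and (8) then give

$$[\nabla g_0(Y_r)]=e^{\lambda L_r-\lambda^2r/2}[\nabla g_0(Y_0)]+o(\sqrt\varepsilon)=o(\sqrt\varepsilon). \tag{11}$$

Let $P_r$ be the orthogonal projection, for the norm $\|\cdot\|$, onto the orthogonal complement of $\{\nabla\varphi(X_r):\varphi\in\bar F\}$. By the definition of $\xi_\mu$, we have $v_{\mu_r}(X_r)=P_r\nabla\varphi(X_r)$ for every $\varphi\in g+\bar F$.

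Since $\lambda\zeta_r-m_r\perp E$, it equals $\nabla\varphi_r$ in $\mathcal E$, for some $\varphi_r\in\bar F$ of size $O(\sqrt\varepsilon)$. By (10),

$$\nabla(g_0-\varphi_r)(X_r)=\bar V_r+O(|X_r-\bar X_r|)+o(\sqrt\varepsilon). \tag{12}$$

By (11) and $m_r\perp\nabla F$, we have $\langle\nabla\bar f(X_*)^T\bar V_r\rangle=o(\sqrt\varepsilon)$. The same holds with $X_r$ in place of $X_*$. As $H^{-1}$ is bounded, $P_r\bar V_r=\bar V_r+o(\sqrt\varepsilon)$. Applying $P_r$ to (12),

$$\|v_{\mu_r}(X_r)-\bar V_r\|\le C\|X_r-\bar X_r\|+o(\sqrt\varepsilon).$$

Finally $d(X-\bar X)=(v_\mu(X)-\bar V)dL+\mathsf R(\varepsilon)$, and Gronwall's lemma gives

$$X-\bar X=o(\sqrt\varepsilon). \tag{13}$$

*4) Expansion of the moment.* In the clock $r$, equation (3) gives

$$d\mu_r(g_0)=D_r\,dB_r+\mathsf R\big(D_r^{3/2}+D_r|\xi^0-\xi_{\mu_r}|\big).$$

For the last term of (3) we used $\|\nabla g_0(X_r)\|\le\sqrt{D_r}+C|\xi^0-\xi_{\mu_r}|$. Since $|\xi^0-\xi_{\mu_r}|\le C\sqrt\varepsilon+C\|X_r-X_0\|$, we get $\mu_r(g_0)-\mu_0(g_0)=\varepsilon M_r+o(\varepsilon)$.

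On the other hand, (13), Taylor's formula and (11) give, with errors $o(\varepsilon)$ in probability,

$$\mu_r(g_0)=\langle g_0(\bar X_r)\rangle+o(\varepsilon)=\langle g_0(Y_r)\rangle+\tfrac12(\zeta_r,\lambda\zeta_r)+o(\varepsilon).$$

Since $\zeta_r-\zeta_0\in E$, we have $(\zeta_r,\lambda\zeta_r)-(\zeta_0,\lambda\zeta_0)=(A^{-1}(m_r-m_0),m_r+m_0)$. Let $m_{0,j}$ be the coordinates of $m_0$ in an orthonormal eigenbasis of the range of $A$, with eigenvalues $\alpha_j\ne0$. Then, in probability,

$$\varepsilon M_r=\langle g_0(Y_r)-g_0(Y_0)\rangle+\sum_j\frac{m_{0,j}^2}{2\alpha_j}\big(e^{2\alpha_jL_r-\alpha_j^2r}-1\big)+o(\varepsilon). \tag{14}$$

*5) Pathwise bounds.* In this step the constants depend only on $f$ and $\mu_*$. Take $\kappa\le\frac12\min_j|\alpha_j|$. In the sum in (14), a term with $\alpha_j<0$ is at most $C\varepsilon$, and a term with $\alpha_j>0$ is at most $C\varepsilon e^{2\alpha_j\Gamma_r^+}$. It remains to prove that, for each particle,

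$$g_0(Y_r)-g_0(Y_0)\le C\,g_0'(Y_0)^2\,e^{C\Gamma_r^+}. \tag{15}$$

If $g_0'(Y_0)=0$, the particle does not move. Otherwise, by (9), its first coordinate stays in an open arc between a local minimum and a local maximum of $g_0$, with values $g^-<g^+$. Let $u$ be the primitive of $1/g_0'$ on this arc that vanishes at the midpoint. It tends to $-\infty$ at the minimum, and

$$du(Y)=dL-\tfrac12g_0''(Y)\,dr.$$

Let $\omega>0$ be the value of $g_0''$ at the minimum. Since $g$ is Morse, the following hold uniformly for $g_0$ near $g$:

- on $\{u\le0\}$, both $g_0-g^-$ and $(g_0')^2$ are comparable to $e^{2\omega u}$;
- on $\{u\ge0\}$, $g^+-g_0\le C(g_0')^2$;
- $g_0''\ge2\kappa$ on $\{u\le-u_1\}$, for some $u_1>0$ and $\kappa$ small enough.

If $u(Y_0)\ge0$, then (15) follows from the second point. If $-u_1-\Gamma_r^+\le u(Y_0)\le0$, then $g_0'(Y_0)^2e^{2\omega\Gamma_r^+}$ is bounded below, and (15) holds because $g_0$ is bounded.

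If $u(Y_0)<-u_1-\Gamma_r^+$, the third point shows that $u(Y)\le u(Y_0)+\Gamma_r^+<-u_1$ throughout $[0,r]$. The first point then gives $g_0(Y_r)-g^-\le Cg_0'(Y_0)^2e^{2\omega\Gamma_r^+}$. This proves (15).

Averaging (15) and using (8) and (14), we obtain $M_r\le Ce^{C\Gamma_r^+}+o(1)$ in probability. The bound on $-M_r$ follows by replacing $(g_0,A,L)$ with $(-g_0,-A,-L)$ in this step. ∎

### 6.2 Proof of Proposition 5

*1) Reduction to an isotopy.* For Fourier families, and under (M), the critical set of a non-zero element of $F$ is Lebesgue-null. This gives the first part of Assumption 2.

For the second part, convolve the polygonal path with a narrow heat kernel. The path moves little in $\mathcal W_2$. Its starting point moves little in total variation, a distance that push-forwards do not increase. So we may assume that the $\nu^\theta$ are smooth positive densities, depending smoothly on $\theta$ after reparametrization. By Moser's argument, $\nu^\theta=(\psi_\theta)_\#\nu^0$, where $\psi$ is the flow of the field $-\nabla\Delta^{-1}(\partial_\theta\nu^\theta)/\nu^\theta$.

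Let $\mathfrak g$ be the Lie algebra generated by $\nabla f_1,\dots,\nabla f_p$. Each of the following two conditions is sufficient.

(a) *$d\ge2$ and $\mathfrak g$ contains all trigonometric polynomial vector fields.* By [1, Theorem 3], the flow of a time-dependent finite combination of iterated brackets is approximated by flows $\phi^w$, uniformly in time and space. Apply this to a Fourier truncation of the field above.

(b) *$d=1$ and, for all $q$ and all distinct $y_1,\dots,y_q$, evaluation at these points maps $\mathfrak g$ onto $\mathbb R^q$.* Choose $y=(y_1,\dots,y_q)$ cutting the circle into arcs of $\nu^0$-mass $1/q$. For every orientation-preserving homeomorphism $\phi$, the measure $\phi_\#\nu^0$ is within $2\pi/\sqrt q$ of the empirical measure of $\phi(y)$. The Chow–Rashevskii theorem states that bracket-generating fields join any two points of a connected manifold. Apply it, for $q$ large, in a thin connected neighborhood of the path $\theta\mapsto\psi_\theta(y)$.

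*2) Fourier families.* We work in the complexification of $\mathfrak g$. The identity

$$[e^{ijx_1}\partial_1,e^{ikx_1}\partial_1]=i(k-j)e^{i(j+k)x_1}\partial_1$$

shows that the modes $\pm1,\pm2$ generate all $e^{ikx_1}\partial_1$, and likewise in each coordinate. For $d=1$ this gives (b). For $d\ge2$ and $j\ne1$,

$$[e^{-ix_1}\partial_1,\,e^{i(x_1+x_j)}(\partial_1+\partial_j)]=ie^{ix_j}(2\partial_1+\partial_j),$$

so $e^{\pm ix_j}\partial_1\in\mathfrak g$. Repeated brackets with these fields give all $e^{ik\cdot x}\partial_1$ with $k_1\ne0$. One more bracket with $e^{-ix_1}\partial_1$ gives those with $k_1=0$. By symmetry, (a) holds.

*3) Generic families on the circle.* We adapt the transversality argument of [1, Theorem 1] to gradient fields. Generically $f_1$ is Morse, $(f_1',f_2')$ never vanishes, and $f',\dots,f^{(p+1)}$ span $\mathbb R^p$ at every point, since the last two properties fail in codimension $2$. This gives (M).

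Given $q$ distinct points, one of the fields $u_k=f_1'+kf_2'$, $0\le k\le q$, vanishes at none of them. Fix $q$ and $k$. On the set of multijets where $u_k(y_i)\ne0$ for all $i$, consider the matrix

$$\big((\operatorname{ad}u_k)^jf_2'(y_i)\big)_{1\le i\le q,\ 0\le j<2q}.$$

Its entries are $u_k(y_i)^jf_2^{(j+1)}(y_i)$ plus terms involving only the jet of $u_k$ and lower derivatives of $f_2$. So the map from multijets to matrices is a submersion. Matrices of rank less than $q$ form a finite union of submanifolds of codimension at least $q+1$, while configurations have dimension $q$. By the multijet transversality theorem, a residual set of $f$ avoids them. Intersecting over $q$ and $k$ gives (b). ∎
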